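\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\bX}{\mathbf X}
\newcommand{\cd}{\mathsf c}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Particle Approximation of Mean-Field SPDE Control with Bounded Controls: a Compactness Criterion, and the Sharp Rate for a Deterministic Principal Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
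\maketitle

\begin{abstract}
\noindent
We study whether the optimal control problem for a stochastic partial differential equation that involves its own expectation is the limit of the centralized control of $N$ equations coupled through their empirical mean. We work in a Gelfand triple $V\subset H\subset V^*$ with random coefficients, Lipschitz dynamics, locally Lipschitz costs of quadratic growth and bounded controls. The diffusion may be controlled and degenerate, and no convexity is assumed. We first prove that the optimal values converge for all such data if and only if the embedding $V\subset H$ is compact. We then suppose that the principal operator is deterministic and that the eigenvalues of the triple grow like $j^{2/d}$, as they do for second order equations on a bounded domain of $\R^d$. The error is then at most of order $N^{-1/2}$ for $d<2$, $(\log N/N)^{1/2}$ for $d=2$, and $N^{-2/(d+2)}$ for $d>2$. Each of these orders is attained by a fixed problem with random costs.
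\end{abstract}

\section{Introduction}

Control problems of mean-field type describe the optimization of a large population through one representative member. For their maximum principle and linear-quadratic theory in finite dimensions, see Andersson and Djehiche (2011) and Yong (2013). Tang and Meng (2016) carried this theory over to the mean-field stochastic partial differential equation (MF-SPDE)
\[
dX=[-A(t)X+h(t,X,\E X,u)]\,dt+g(t,X,\E X,u)\,dW
\]
with random coefficients in a Gelfand triple. The expectation $\E X$ stands for the average of many interacting fields. So one needs to know whether, and how accurately, the optimal value $\cV$ of this problem approximates the value $\cV_N$ for a planner who observes and controls $N$ such fields.

For particles in $\R^n$, convergence was proved by Lacker (2017). Rates without convexity were obtained by Cardaliaguet, Daudin, Jackson and Souganidis (2023), Daudin, Delarue and Jackson (2024), Cecchin, Daudin, Jackson and Martini (2024) and Munoz (2026). For controlled SPDEs with independent noises, the closest works are Criens (2023) and Criens and Ritter (2023), which prove qualitative limit theorems by compactness methods. Purely common noise is treated by de Feo, Gozzi, \'Swi\k{e}ch and Wessels (2025). These papers allow more general dependence on the law than we do. For uncontrolled SPDEs, Hong, Liu and Yang (2026) obtain dimension-free rates. We know of no rate for nonconvex control of SPDEs with independent noises.

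The purpose of this paper is to determine that rate for the above model. We assume Lipschitz dynamics, locally Lipschitz costs of quadratic growth, and bounds that are uniform in the control (Assumption \ref{ass}). No convexity, differentiability or nondegeneracy is needed. There are three main results.
\begin{enumerate}
\item If $V\subset H$ is compact, then $\cV_N\to\cV$, even when $A$ is random. In every noncompact triple, convergence fails for a linear equation with a random indefinite quadratic cost (Theorem \ref{thm:dich}).
\item If $A$ is deterministic and the eigenvalues of the triple satisfy $\lambda_j\ge c\,j^{2/d}$, then $|\cV_N-\cV|\le K r_d(N)$ (Theorem \ref{thm:rate}), where
\begin{equation}\label{rate}
r_d(N)=\begin{cases}N^{-1/2},&d<2,\\ (\log N/N)^{1/2},&d=2,\\ N^{-2/(d+2)},&d>2.\end{cases}
\end{equation}
\item If $\lambda_j\le Cj^{2/d}$, there is one problem, with deterministic $A$ and random costs, such that $\cV-\cV_N\ge c\,r_d(N)$ for all large $N$ (Theorem \ref{thm:sharp}).
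\end{enumerate}
The empirical mean of independent Hilbert-valued variables converges at the rate $N^{-1/2}$ in every dimension. Optimization destroys this feature, and the critical spatial dimension is two.

For the upper bound we freeze the mean and introduce a multiplier, as Xiong and Xu (2024) do in the linear-quadratic case. The frozen mean must be chosen after the noise is seen, so we need a uniform law of large numbers for jointly controlled particles (Theorem \ref{thm:max}). We obtain it from the optional decomposition theorem and generic chaining, using the decreasing parts of the supermartingales to pay for the variance of the links. The use of a negative drift is related to the offset complexities of Liang, Rakhlin and Sridharan (2015), and our weights are a smooth form of the truncation of Ossiander (1987). The noncompact example adapts a mechanism of Shalev-Shwartz, Shamir, Srebro and Sridharan (2009). For the lower bound, the planner broadcasts a product code through the empirical mean, and each particle verifies one bit of the message with little memory. Decoding a stream with little memory is studied, in a discrete setting, by Gupta and Zhang (2025).

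Section 2 fixes notation. Section 3 formulates the two problems and proves a multiplier rule. Section 4 proves the maximal inequality. Section 5 contains the convergence theorems and Section 6 the lower bound. Section 7 applies the results to parabolic equations, and Section 8 concludes.

\section{Notations}

Fix $T>0$. Let $\Omega=C([0,T];\R)$ carry the Wiener measure $\PP$ and the coordinate process $W$. Random coefficients are predictable functionals of the path, so they can be evaluated along any Brownian motion. For $N\ge2$, the product space $(\Omega^N,\PP^N)$ carries independent Brownian motions $W^1,\dots,W^N$ with augmented filtration $\mathbb F^N=(\mathscr F^N_t)$. A bar denotes the average over $i=1,\dots,N$.

Let $V\subset H\subset V^*$ be a Gelfand triple of separable infinite-dimensional Hilbert spaces. We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product of any Hilbert space other than $V,V^*$, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. We also use the following notation.
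\begin{itemize}
\item $A_0:V\to V^*$ is defined by $\langle A_0v,v'\rangle=(v,v')_V$.
\item If $V\subset H$ is compact, $(e_j)$ is an orthonormal basis of $H$ with $A_0e_j=\lambda_je_j$ and $\lambda_j\uparrow\infty$. The orthogonal projection onto the span of $\{e_j:\lambda_j\le\nu\}$ is $\Pi_\nu$.
\item $\HH=L^2(0,T;H)\times H$. For a continuous path $X$ we put $\bX=(X(\cdot),X(T))\in\HH$ and $X^*=1+\sup_t|X(t)|$.
\end{itemize}
The positive constants $K,c$ may change from line to line. Unless stated otherwise, they depend only on $T$, $|x_0|$ and the constants in the hypotheses. They never depend on $N$ or on the controls.

\section{The Mean-Field Control Problem and Its Particle System}

\subsection{Formulation of the Problems}

We are given $x_0\in H$, a separable metric space $\mathscr U$, and mappings $A(t,\omega)\in\mathscr L(V,V^*)$, $h(t,\omega,x,m,u)\in H$, $g(t,\omega,x,m,u)\in H$, $l(t,\omega,x,m,u)\in\R$ and $\Phi(\omega,x,m)\in\R$, where $x,m\in H$ and $u\in\mathscr U$.

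\begin{ass}\label{ass}
There are $\alpha,L>0$ such that the following hold for all arguments.
\begin{enumerate}
\item[(i)] (Measurability) $Av$ for $v\in V$, $h$, $g$ and $l$ are predictable, and $\Phi$ is measurable. The maps $h,g,l$ are continuous in $u$.
\item[(ii)] (Coercivity) $\langle Av,v\rangle+L|v|^2\ge\alpha\|v\|_V^2$ and $\|A\|_{\mathscr L(V,V^*)}\le L$.
\item[(iii)] (Dynamics) For $\varphi=h,g$, we have $|\varphi(x,m)-\varphi(x',m')|\le L(|x-x'|+|m-m'|)$.
\item[(iv)] (Costs) For $\varphi=l,\Phi$, the same holds with $L$ replaced by $L(1+|x|+|x'|+|m|+|m'|)$.
\item[(v)] (Boundedness in the control) $|h|,|g|,|l|,|\Phi|\le L$ at $x=m=0$.
\end{enumerate}
\end{ass}

\begin{pro}
Let $\mathcal A$ be the set of predictable $\mathscr U$-valued processes on $\Omega$. Find $\cV=\inf_{u\in\mathcal A}J(u)$, where
\begin{gather}
dX=[-A(t)X+h(t,X,\E X,u)]\,dt+g(t,X,\E X,u)\,dW,\qquad X(0)=x_0,\label{mf}\\
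J(u)=\E\Big[\int_0^Tl(t,X,\E X,u)\,dt+\Phi(X(T),\E X(T))\Big].\nonumber
\end{gather}
\end{pro}

\begin{pro}
Find $\cV_N=\inf J_N(u^1,\dots,u^N)$ over all $\mathbb F^N$-predictable $\mathscr U$-valued processes $u^1,\dots,u^N$, where $X^i(0)=x_0$ and
\begin{gather}
dX^i=[-A(t,W^i)X^i+h(t,W^i,X^i,\bar X,u^i)]\,dt+g(t,W^i,X^i,\bar X,u^i)\,dW^i,\label{part}\\
J_N=\E\bar C,\qquad C^i=\int_0^Tl(t,W^i,X^i,\bar X,u^i)\,dt+\Phi(W^i,X^i(T),\bar X(T)).\nonumber
\end{gather}
\end{pro}

Equation \eqref{mf} has a unique variational solution by Tang and Meng (2016, Theorem 3.3). So does \eqref{part}, by the classical theory in the triple $V^N\subset H^N\subset (V^*)^N$; see Pr\'ev\^ot and R\"ockner (2007). It\^o's formula and the Burkholder--Davis--Gundy and Gr\"onwall inequalities bound every moment of $X^*$ and $(X^i)^*$, uniformly in $N$ and the controls.

\subsection{Basic Estimates}

\begin{lem}\label{lem:basic}
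Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] For $u\in\mathcal A$, we have $|J_N(u(W^1),\dots,u(W^N))-J(u)|\le KN^{-1/2}$. In particular $\cV_N\le\cV+KN^{-1/2}$.
\item[(ii)] There is a constant $R$ such that, for all controls, $\sup_t|\E X(t)|<R$ and
\[
\PP^N(G^c)\le K/N,\qquad\text{where } G=\Big\{\sup_t\frac1N\sum_i|X^i(t)|^2<R^2\Big\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) We use the coupling of Sznitman (1991). The copies $Y^i=X(W^i)$ of the solution of \eqref{mf} are independent, so $\E|\bar Y(t)-\E X(t)|^2\le K/N$. By It\^o's formula, $a(t)=N^{-1}\sum_i\E|X^i(t)-Y^i(t)|^2$ satisfies $a(t)\le K\int_0^t(a(s)+1/N)\,ds$. Hence $a\le K/N$, and the claim follows from (iv) and the Cauchy--Schwarz inequality.

(ii) Put $q=N^{-1}\sum_i|X^i|^2$. Since $|\bar X|^2\le q$, we have $q(t)\le|x_0|^2+K\int_0^t(1+q)\,ds+M(t)$. Here $M$ is an average of $N$ orthogonal martingales, so $\E\sup_tM(t)^2\le K/N$. On $\{\sup_tM\le1\}$, Gr\"onwall's inequality bounds $q$ by a constant.
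\end{proof}

Let $\chi$ be the metric projection of $H$ onto the ball of radius $R$. Replacing $m$ by $\chi m$ in all coefficients preserves Assumption \ref{ass} and does not change $J$. It does not change the particles on $G$, so it changes $J_N$ by at most $KN^{-1/2}$, by the Cauchy--Schwarz inequality. \emph{In proving convergence and its rate we therefore assume that the coefficients depend on $m$ only through $\chi m$.} Then $|h|+|g|\le K(1+|x|)$.

\begin{defn}
A \emph{weak control} consists of a filtered probability space with measure $Q$, a Brownian motion $W$ of that filtration, and a predictable $\mathscr U$-valued process $u$. An \emph{input} is a bounded $\HH$-valued variable $\mu=(\mu(\cdot),\mu_T)$ with $\mu(\cdot)$ predictable. We denote by $X^{\mu,u}$ the solution of \eqref{mf} with $\E X(t)$ replaced by $\mu(t)$, and we put
\[
C^{\mu,u}=\int_0^Tl(t,X^{\mu,u},\mu,u)\,dt+\Phi(X^{\mu,u}(T),\mu_T).
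\]
\end{defn}

Uniformly over weak controls and inputs, $X=X^{\mu,u}$ satisfies
\begin{equation}\label{mom}
\E^Q(X^*)^8+\E^Q\int_0^T\|X\|_V^2\,dt\le K,\qquad |C^{\mu,u}|\le K(X^*)^2.
\end{equation}
It is important that the next estimate involves only the first power of $|\mu-\mu'|$ under the expectation.

\begin{lem}[{\bf Continuous dependence on the input}]\label{lem:stab}
For every weak control and all inputs $\mu,\mu'$,
\[
\E^Q\big[|\bX^{\mu,u}-\bX^{\mu',u}|+|C^{\mu,u}-C^{\mu',u}|\big]\le K\,\E^Q\big[(X^{\mu,u})^*\,|\mu-\mu'|\big].
\]
\end{lem}

\begin{proof}
Put $X=X^{\mu,u}$, $\Delta=X-X^{\mu',u}$ and $e(t)=|\chi\mu(t)-\chi\mu'(t)|\le2R$. For $K$ large, It\^o's formula shows that $Y=\exp(-Kt)(1+|X|^2)|\Delta|^2$ is bounded by $K\int_0^t(1+|X|^2)e^2ds$ plus a local martingale starting at zero. Lenglart's inequality (1977) states that $\E\sup_tY^{1/2}\le3\E B_T^{1/2}$ if $B$ is continuous, adapted and increasing and $\E Y_\tau\le\E B_\tau$ for all stopping times $\tau\le T$. Hence
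\[
\E^Q\sup_t(1+|X|)|\Delta|\le K\E^Q[X^*|\mu-\mu'|].
\]
The usual energy estimate and $e\le 2R$ give
\begin{equation}\label{en}
\E^Q|\Delta(t)|^2\le K\E^Q\int_0^te^2\,ds\le K\E^Q|\mu-\mu'|.
\end{equation}
The running costs differ by at most $K[(1+|X|)(|\Delta|+e)+|\Delta|^2]$, and the terminal costs satisfy the analogous bound. The lemma follows.
\end{proof}

\subsection{A Multiplier Rule for a Frozen Mean}

\begin{lem}\label{lem:mult}
There is a constant $K_1$ with the following property. For every deterministic $m\in\HH$ there is $p\in\HH$ with $|p|\le K_1$ such that every weak control satisfies
\begin{equation}\label{mult}
\cV\le\E^Q\big[C^{m,u}+(p,\bX^{m,u}-m)\big].
\end{equation}
\end{lem}

\begin{proof}
Put $O(u)=(C^{m,u},\bX^{m,u})$, and let $\mathcal K$ be the closure of $\{\E O(u):u\in\mathcal A\}$ in $\R\times\HH$. If $u_n\to u$ in $dt\otimes dQ$-measure, then $O(u_n)\to O(u)$ in $L^1(Q)$. This follows from the energy estimate, continuity in $u$ and dominated convergence.

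\emph{The set $\mathcal K$ is convex.} Let $u_0,u_1\in\mathcal A$. By approximation we may assume that both equal the same constant on some $[0,\tau]$. Let $E_n$ be the event that the fractional part of $nW(\tau)$ is less than $1/2$. The control equal to $u_0$ on $E_n$ and to $u_1$ elsewhere is admissible, and its outcome is $1_{E_n}O(u_0)+1_{E_n^c}O(u_1)$. Since $W(\tau)$ has a density, $1_{E_n}\to1/2$ weakly$^*$ in $L^\infty$. The expected outcomes therefore converge to $\frac12(\E O(u_0)+\E O(u_1))$.

\emph{The set $\mathcal K$ contains $\E^QO(u)$ for every weak control.} By approximation we may take $u=a_k$ on $(t_k,t_{k+1}]$ for a finite partition, with $a_k$ finitely valued and known at time $t_k$. Then $O(u)$ is a fixed measurable function of $(W,(a_k))$. The increments of $W$ after $t_k$ are independent of the past. So the law of $a_k$ given $(W,a_0,\dots,a_{k-1})$ depends on $W$ only through $W|_{[0,t_k]}$. Sampling these laws successively, we see that $(W,u)$ has the law of $(W,u^\vartheta(W))$. Here $\vartheta$ is an independent vector of uniform variables, and $u^\vartheta\in\mathcal A$ for each value of $\vartheta$. Thus $\E^QO(u)=\int\E O(u^\vartheta)\,d\vartheta\in\mathcal K$.

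\emph{Separation.} Let $u\in\mathcal A$, let $X$ solve \eqref{mf}, and put $m'=\E\bX$. Then $X=X^{m',u}$. The first inequality in \eqref{en} gives
\[
\E|X(t)-X^{m,u}(t)|^2\le K\int_0^t\big(\E|X-X^{m,u}|^2+|\E X^{m,u}-m|^2\big)ds.
\]
Hence $|m'-m|\le K|\E\bX^{m,u}-m|$. By Lemma \ref{lem:stab}, $J(u)\le\E C^{m,u}+K_1|\E\bX^{m,u}-m|$. So $\mathcal K$ does not meet the open convex set $\{(s,v):s+K_1|v-m|<\cV\}$. Separate the two sets by a nonzero functional $as+(p,v-m)$ that is bounded above on the open one. This forces $|p|\le aK_1$, so we can take $a=1$. The supremum over the open set is then $\cV$, and \eqref{mult} follows.
\end{proof}

\section{A Maximal Inequality for Jointly Controlled Particles}

Let $\mathcal Q_i$ be the set of probabilities equivalent to $\PP^N$ under which $W^i$ is an $\mathbb F^N$-local martingale, and hence a Brownian motion. Put $\cE^i[\xi]=\sup_{Q\in\mathcal Q_i}\E^Q\xi$. We use two known results.

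\emph{Optional decomposition} (El Karoui and Quenez (1995), Kramkov (1996)). Suppose $\xi$ is bounded below and $\cE^i[\xi]<\infty$. Then $\cE^i_t[\xi]=\operatorname{ess\,sup}_{Q\in\mathcal Q_i}\E^Q[\xi\mid\mathscr F^N_t]$ has a c\`adl\`ag version of the form $\cE^i[\xi]+M_t-D_t$. Here $M$ is a stochastic integral with respect to $W^i$ alone, and $D$ is adapted and nondecreasing with $D_0=0$.

\emph{Majorizing measure theorem} (Talagrand (2014), Theorem 2.4.1). Let $\Theta$ be a finite subset of a Hilbert space with $0\in\Theta$. Put $w(\Theta)=\E\max_{\theta\in\Theta}\mathsf g_\theta$, where $\mathsf g$ is the isonormal Gaussian process. There are sets $\Theta_k\subset\Theta$ with $\Theta_0=\{0\}$, $\#\Theta_k\le2^{2^k}$ and $\Theta_k=\Theta$ for large $k$, such that, with a universal $K$,
\begin{equation}\label{tal}
\sum_{k\ge0}2^{k/2}\operatorname{dist}(\theta,\Theta_k)\le Kw(\Theta),\qquad\theta\in\Theta.
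\end{equation}

No independence is assumed in the next theorem.

\begin{thm}[{\bf Maximal inequality}]\label{thm:max}
Let $\Theta$ be as above. Let $\xi_i^\theta$ and $\Lambda_i\ge0$ be $\mathscr F^N_T$-measurable variables with
\[
\xi_i^0=0,\qquad|\xi_i^\theta-\xi_i^{\theta'}|\le\Lambda_i|\theta-\theta'|,\qquad\cE^i[\Lambda_i^4]\le\sigma^4.
\]
Then, with a universal constant $K$,
\[
\E\max_{\theta\in\Theta}\frac1N\sum_{i=1}^N\big(\xi_i^\theta-\cE^i[\xi_i^\theta]\big)\le\frac{K\sigma\,w(\Theta)}{\sqrt N}.
\]
\end{thm}

\begin{proof}
\emph{Step 1: decomposition.} We may take $\sigma=1$. Truncating $\xi^\theta_i$ at $\pm n$ preserves the hypotheses, and the error has $\cE^i$-expectation $O(1/n)$. So we may assume that the $\xi_i^\theta$ are bounded. Until Step 4 we fix $i$ and omit it. Put
\[
S^\theta_t=\cE_t[\xi^\theta]-\cE[\xi^\theta]=M^\theta_t-D^\theta_t,\qquad Z_t=2\sup_{s\le t}\cE_s[\Lambda],
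\]
with $M^0=D^0=0$. Then $|S_t^\theta-S_t^{\theta'}|\le Z_t|\theta-\theta'|$. The process $\cE_t[\Lambda]$ has no upward jumps, so $Z$ is continuous. Its fourth power is dominated by the nonnegative supermartingale $\cE_t[\Lambda^4]$. Hence $\PP^N(Z_T>2s)\le s^{-4}$ and $\E Z_T^2\le8$.

\emph{Step 2: a weighted chain.} For $k\ge1$ put $\eta_k=2^{k/2}N^{-1/2}$ and $\pi_k(t)=(1+\eta_kZ_t)^{-1}$. We have $\pi_k-\pi_{k+1}=(\eta_{k+1}-\eta_k)Z\pi_k\pi_{k+1}$ and $\pi_k/\sqrt2\le\pi_{k+1}\le\pi_k$. Since $1-1/\sqrt2>1/4$, it follows that
\begin{equation}\label{weights}
\pi_k-\pi_{k+1}\ge\tfrac18\big(\eta_kZ\pi_k^2+\eta_{k+1}Z\pi_{k+1}^2\big).
\end{equation}
Given $\theta$, let $\theta_k$ be a nearest point of $\Theta_k$, and take $n$ with $\theta_n=\theta$. Define
\begin{gather*}
\ell_k=|\theta_k-\theta_{k-1}|,\qquad\Delta_k=S^{\theta_k}-S^{\theta_{k-1}},\\
Y_k=\int_0^\cdot\pi_k\,d(M^{\theta_k}-M^{\theta_{k-1}}),\qquad F_k=\int_0^TZ\pi_k^2\,d(D^{\theta_k}+D^{\theta_{k-1}}).
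\end{gather*}
The process $1-\pi_k$ is continuous, nondecreasing and at most $\eta_kZ$. Integration by parts therefore gives $\int_0^T(1-\pi_k)\,d\Delta_k\le2\eta_k\ell_kZ_T^2$. Summation by parts, $D^{\theta_0}=0$ and \eqref{weights} give
\[
\sum_{k=1}^n\int_0^T\pi_k\,d(D^{\theta_k}-D^{\theta_{k-1}})\ge\sum_{k=1}^n\int_0^T(\pi_k-\pi_{k+1})\,dD^{\theta_k}\ge\frac18\sum_{k=1}^n\eta_kF_k.
\]
Since $S^\theta=\sum_{k=1}^n\Delta_k$, we obtain
\begin{equation}\label{chain}
S_T^\theta\le\sum_{k=1}^n\Big(2\eta_k\ell_kZ_T^2+Y_k(T)-\tfrac18\eta_kF_k\Big).
\end{equation}
The terms with $\ell_k=0$ are nonpositive, and we discard them.

\emph{Step 3: the variance of a link.} Omit the index $k$ and put $\Gamma=\pi\Delta$, so that $|\Gamma|\le\ell\pi Z$. We have
\[
d\Gamma=dY-\pi\,d(D^{\theta_k}-D^{\theta_{k-1}})+\Delta\,d\pi,\qquad\langle Y\rangle_T\le[\Gamma]_T=\Gamma_T^2-2\int_0^T\Gamma_-\,d\Gamma.
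\]
As $\pi\le1$ is nonincreasing, $\Gamma_T^2-2\int_0^T\pi\Delta^2d\pi\le\ell^2Z_T^2$. Therefore
\[
\langle Y\rangle_T\le\ell^2Z_T^2+2\ell F-2\int_0^T\Gamma_-\,dY.
\]
Put $\beta=\eta/(16\ell)$ and $\tilde Y=\int_0^\cdot(1-2\beta\Gamma_-)\,dY$. Since $|2\beta\Gamma_-|\le1/8$, we have $\langle\tilde Y\rangle\le2\langle Y\rangle$. Multiplying the last display by $\beta$ gives
\begin{equation}\label{link}
Y(T)-\tfrac18\eta F\le\tilde Y(T)-\tfrac\beta2\langle\tilde Y\rangle_T+\eta\ell Z_T^2.
\end{equation}

\emph{Step 4: summation over the particles.} Restore the indices and put
\[
\Xi_k=\sum_{i=1}^N\Big(\beta_k\tilde Y_k^i(T)-\tfrac12\beta_k^2\langle\tilde Y^i_k\rangle_T\Big).
\]
The local martingales $\tilde Y^i_k$, $i\le N$, are orthogonal, because each is an integral with respect to its own $W^i$. Hence $\E\exp\Xi_k\le1$. The variable $\Xi_k$ depends on $\theta$ only through $(\theta_k,\theta_{k-1})$, which takes at most $2^{2^{k+1}}$ values. Let $\Xi$ be the supremum of $2^{-k}\Xi_k^+$ over all $k$ and $\theta$. A union bound gives $\PP^N(\Xi>2+s)\le Ke^{-s}$, so $\E\Xi\le K$. Since $1/(N\beta_k)=16\cdot2^{-k}\eta_k\ell_k$, \eqref{chain} and \eqref{link} yield
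\[
\frac1N\sum_iS_T^{\theta,i}\le\Big(\frac3N\sum_i(Z^i_T)^2+16\,\Xi\Big)\sum_k\eta_k\ell_k .
\]
By \eqref{tal}, the last sum is at most $Kw(\Theta)N^{-1/2}$ for every $\theta$. Taking the maximum and then the expectation finishes the proof.
\end{proof}

\section{Convergence of the Optimal Values}

\subsection{A General Estimate}

\begin{prop}\label{prop}
Let Assumption \ref{ass} hold, with the coefficients truncated as in Section 3.2, and fix controls $u^1,\dots,u^N$. Let $\cS$ be a finite rank operator from a separable Hilbert space $\mathbb G$ to $\HH$, and let $y\in\HH$ and $r,\delta>0$. Suppose that $\mathbb G$-valued variables $\zeta^i$ satisfy
\begin{enumerate}
\item[(a)] $\E^Q|\zeta^i|^4\le r^4$ and $|\E^Q[\bX^i-y-\cS\zeta^i]|\le\delta$ for all $i$ and $Q\in\mathcal Q_i$;
\item[(b)] $|\bar\zeta|\le r$ on $G$, and $\E|\bar\bX-y-\cS\bar\zeta|^2\le\delta^2$.
\end{enumerate}
Then, with $K$ depending also on $r$ and $|y|$,
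\[
\cV-J_N(u^1,\dots,u^N)\le K\Big(\delta+\frac{1+\|\cS\|_2}{\sqrt N}\Big).
\]
\end{prop}

\begin{proof}
Put $\mu=(\chi\bar X(\cdot),\chi\bar X(T))$. Under each $Q\in\mathcal Q_i$, the pair $(W^i,u^i)$ is a weak control and $\mu$ is an input. Moreover $X^i=X^{\mu,u^i}$ and $C^i=C^{\mu,u^i}$.

Fix $\eps>0$. Choose a finite subset $\mathcal Z$ of the ball $\{|z|\le r\}$ of $\mathbb G$ such that $\cS\mathcal Z$ is $\eps$-dense in the image of that ball. For $z\in\mathcal Z$ put $m_z=y+\cS z$, and let $p_z$ be the multiplier given by Lemma \ref{lem:mult} for $m_z$. By \eqref{mult} and Lemma \ref{lem:stab}, there is a constant $K_2$ such that
\[
\cV\le\E^Q\big[C^i+(p_z,\bX^i-m_z)+K_2(X^i)^*|\mu-m_z|\big],\qquad Q\in\mathcal Q_i.
\]
Define
\[
\xi_i^z=-C^i-(\cS^*p_z,\zeta^i)-K_2(X^i)^*|\mu-m_z|.
\]
By (a),
\begin{equation}\label{price}
\cE^i[\xi_i^z]\le-\cV-(p_z,\cS z)+K_1\delta.
\end{equation}

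Index $\xi_i^z$ by the point $(1,\cS^*p_z,\cS z)\in\R\times\mathbb G\times\HH$. Let $\Theta$ consist of these points and the origin, with $\xi^0_i=0$ at the origin. By \eqref{mom} and (a), Theorem \ref{thm:max} applies with $\Lambda_i=K(((X^i)^*)^2+|\zeta^i|)$ and $\sigma\le K$. The image of the unit ball under $\cS$ or $\cS^*$ has Gaussian width at most $\|\cS\|_2$. Thus $w(\Theta)\le1+(K_1+r)\|\cS\|_2$. The maximum $\mathsf M\ge0$ in that theorem therefore satisfies $\E\mathsf M\le K(1+\|\cS\|_2)N^{-1/2}$.

By \eqref{price}, almost surely and for all $z\in\mathcal Z$ at once,
\[
\cV-\bar C\le\mathsf M+K_1\delta+K_1|\cS(\bar\zeta-z)|+K_2\,|\mu-m_z|\,\frac1N\sum_i(X^i)^*.
\]
On $G$ we have $\mu=\bar\bX$, and some $z\in\mathcal Z$ satisfies $|\cS(\bar\zeta-z)|\le\eps$. For this $z$, $|\mu-m_z|\le|\bar\bX-y-\cS\bar\zeta|+\eps$. By (b), $\E[1_G(\cV-\bar C)]\le\E\mathsf M+K(\delta+\eps)$. Finally, $\E[1_{G^c}|\cV-\bar C|]\le KN^{-1/2}$ by Lemma \ref{lem:basic}. Let $\eps\to0$.
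\end{proof}

\subsection{The Compactness Criterion}

\begin{thm}[{\bf Convergence theorem}]\label{thm:dich}
\begin{enumerate}
\item[]
\item[(i)] If $V\subset H$ is compact, then $\cV_N\to\cV$ for all data satisfying Assumption \ref{ass}.
\item[(ii)] If $V\subset H$ is not compact, there are data satisfying Assumption \ref{ass} for which $\sup_N\cV_N<\cV$. One can take $A=A_0$, $h=u$, $g=l=0$, $\mathscr U$ the unit ball of $H$, and $\Phi$ a random quadratic form in $m$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We claim that for each $\delta>0$ there is a finite rank orthogonal projection $P$ of $\HH$ such that $\E^Q|\bX-P\bX|^2\le\delta^2$ for all $X=X^{\mu,u}$. Given this, Proposition \ref{prop} applies with $\cS=P$, $y=0$, $\zeta^i=\bX^i$ and an $r$ independent of $\delta$. It gives $\liminf\cV_N\ge\cV-K\delta$. Together with Lemma \ref{lem:basic}(i), this proves (i).

For the first component of $\bX$, \eqref{mom} and the equation give
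\[
\E^Q\int_0^T|X-\Pi_\nu X|^2dt\le K/\nu,\qquad\E^Q|\Pi_\nu(X(t)-X(s))|^2\le K(1+\nu)|t-s|.
\]
So we project onto the $\Pi_\nu H$-valued step functions on a fine grid.

For the second component, let $U(t,s)$ be the pathwise evolution family of $-A$. It is uniformly bounded on $H$, and the energy estimate gives $\E^Q|X(T)-U(T,s)X(s)|^2\le K(T-s)$. Hence
\[
\E^Q|(I-\Pi_{\nu'})X(T)|^2\le K\Big(T-s+\nu^{-1}\E^Q\|X(s)\|_V^2+\big(\E\|(I-\Pi_{\nu'})U(T,s)\Pi_\nu\|^4\big)^{1/2}\Big).
\]
The last expectation involves only the Wiener measure. It tends to zero boundedly as $\nu'\to\infty$, because $\Pi_\nu$ has finite rank. Average over $s\in[T-\tau,T]$. Choosing $\tau$ small, then $\nu$ large, and then $\nu'$ large proves the claim.

(ii) Regard $A_0$ as a positive self-adjoint operator in $H$. Since the embedding is not compact, its spectral subspace for some $[0,\nu]$ contains an infinite orthonormal sequence $(f_j)$. Let $\sigma_1,\sigma_2,\dots$ be independent fair signs that are Borel functions of $W(T/2)$. Take $x_0=0$ and
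\[
\Phi(\omega,x,m)=\sum_j\sigma_j(\omega)(m,f_j)^2.
\]
As $\E X(T)$ is deterministic, $J\equiv0$. In the particle system there is almost surely a first $j$ with $\sigma_j(W^i)=-1$ for all $i\le N$. Let every particle follow $X^i(t)=c(t-T/2)^+f_j$, where $c=(1+\nu T)^{-1}$. The required control is admissible, so $\cV_N\le-c^2T^2/4$.
\end{proof}

\subsection{The Rate of Convergence}

\begin{ass}\label{ass2}
The operator $A(t)$ is deterministic, $V\subset H$ is compact, and $\lambda_j\ge c_*j^{2/d}$ for some $c_*,d>0$ and all $j$.
\end{ass}

Put $a=d/(2d+4)\in(0,1/2)$. Define $\mathcal R:L^2(0,T;H)\to\HH$ by $\mathcal R\zeta=(v(\cdot),v(T))$, where
\[
v'+A(t)v=f,\qquad f(t)=(T-t)^a\zeta(t),\qquad v(0)=0.
\]
The weight lets us exploit the boundedness of the drift near $T$.

\begin{lem}\label{lem:sv}
Under Assumptions \ref{ass}(ii) and \ref{ass2}, $\mathcal R$ is compact and its singular values satisfy $s_j\le Kj^{-2/(d+2)}$.
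\end{lem}

\begin{proof}
If an operator has norm at most $\eps$ on a closed subspace of codimension less than $j$, then its $j$th singular value is at most $\eps$. We apply this to the two components of $\mathcal R$ separately.

Let $\nu$ be large and let $I=[t_0,t_1]$ have length $1/\nu$. Suppose $\int_I\Pi_\nu v\,dt=0$. This imposes at most $K\nu^{d/2}$ linear conditions on $\zeta$. We have $|v-\Pi_\nu v|^2\le\|v\|_V^2/\nu$ and $|\Pi_\nu v'|\le L\nu^{1/2}\|v\|_V+|f|$. Poincar\'e's inequality on $I$ gives
\[
\nu\int_I|v|^2\le K\int_I\big(\|v\|_V^2+\nu^{-1}|f|^2\big).
\]
Insert this in the energy inequality $|v(t_1)|^2+2\alpha\int_I\|v\|_V^2\le|v(t_0)|^2+2\int_I(L|v|^2+|f||v|)$. For $\nu$ large, Young's inequality gives
\begin{equation}\label{s1}
|v(t_1)|^2+c\nu\int_I|v|^2\le|v(t_0)|^2+K\nu^{-1}\int_I|f|^2.
\end{equation}
Also $|v(t_1)|\le K(|v(t)|+\int_I|f|)$ for $t\in I$. Square this, average over $t\in I$ and use \eqref{s1}. We get, for some $\gamma>0$,
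\begin{equation}\label{s2}
|v(t_1)|^2\le e^{-\gamma}|v(t_0)|^2+K\nu^{-1}\int_I|f|^2.
\end{equation}

Summing \eqref{s1} over a partition of $[0,T]$ gives $\|v\|_{L^2(0,T;H)}\le K\nu^{-1}|\zeta|$ under $K\nu^{1+d/2}$ conditions. This is the required bound for the first component.

For the second, iterate \eqref{s2} over the last $n=\lceil2\gamma^{-1}\log\nu\rceil$ intervals before $T$. Under $K\nu^{d/2}\log\nu$ conditions we get
\[
|v(T)|^2\le K\big(\nu^{-2}+\nu^{-1}(n/\nu)^{2a}\big)|\zeta|^2.
\]
So the singular values of this component are $O(j^{-\beta})$ for every $\beta<(1+2a)/d$. This suffices, because $(1+2a)/d>2/(d+2)$.
\end{proof}

\begin{thm}[{\bf Rate theorem}]\label{thm:rate}
Let Assumptions \ref{ass} and \ref{ass2} hold, and let $r_d$ be given by \eqref{rate}. Then
\[
-KN^{-1/2}\le\cV-\cV_N\le Kr_d(N),\qquad N\ge2,
\]
where $K$ depends only on $T,\alpha,L,|x_0|,c_*,d$. Moreover, if $J(u)\le\cV+\eps$, then the decentralized controls $u^i=u(W^i)$ have cost at most $\cV_N+\eps+Kr_d(N)$.
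\end{thm}

\begin{proof}
By Lemma \ref{lem:basic}(i), only the upper bound on $\cV-\cV_N$ needs proof. Fix controls, and let $h^i,g^i$ be the coefficients in \eqref{part} evaluated along the solution. Put $\zeta^i(t)=(T-t)^{-a}h^i(t)$. Then
\[
\bX^i=y+\mathcal R\zeta^i+\mathbf Z^i,\qquad dZ^i=-AZ^i\,dt+g^i\,dW^i,\quad Z^i(0)=0,
\]
where $y\in\HH$ comes from the homogeneous equation with initial value $x_0$.

Since $a<1/2$ and $|h^i|\le K(1+|X^i|)$, we have $|\zeta^i|\le K(X^i)^*$, and $|\bar\zeta|\le K$ on $G$. Since $A$ is deterministic, $\E^Q\mathbf Z^i=0$ for $Q\in\mathcal Q_i$. For the same reason $d\bar Z=-A\bar Z\,dt+N^{-1}\sum_ig^i\,dW^i$, so $\E|\bar{\mathbf Z}|^2\le K/N$.

Let $\cS$ consist of the first $N$ terms of the singular value expansion of $\mathcal R$. Proposition \ref{prop} applies with $\delta=K(s_{N+1}+N^{-1/2})$. By Lemma \ref{lem:sv},
\[
\cV-\cV_N\le KN^{-2/(d+2)}+K\Big(\frac1N\sum_{j\le N}j^{-4/(d+2)}\Big)^{1/2}\le Kr_d(N).\qedhere
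\]
\end{proof}

\section{Optimality of the Rate}

\begin{thm}[{\bf Sharpness theorem}]\label{thm:sharp}
Let $V\subset H$ be compact, with $\lambda_j\le C_*j^{2/d}$ for some $C_*,d>0$ and all $j$. Take $A=A_0$, $h=u$, $g=0$ and $x_0=0$. There are a bounded closed convex set $\mathscr U\subset H$ and random, globally Lipschitz costs $l,\Phi$, all independent of $N$ and satisfying Assumption \ref{ass}, such that
\[
\cV=0\qquad\text{and}\qquad\cV_N\le-c\,r_d(N)\quad\text{for all large }N.
\]
\end{thm}

\begin{proof}
If $d<2$, let $\mathscr U$ be the unit ball, $l=0$ and $\Phi=\sigma\,(m,e_1)$, where $\sigma$ is the sign of $W(T/2)$. Then $J\equiv0$. The planner can steer all particles to $-c\operatorname{sign}(\bar\sigma)e_1$, so $\cV_N\le-c\,\E|\bar\sigma|\le-cN^{-1/2}$. From now on let $d\ge2$.

\emph{Step 1: codes.} Let $\mathcal M_r=\{-1,1\}^r\cup\{0\}$. There is a map $\cd:\mathcal M_r\to\mathcal M_{8r}$ with $\cd(0)=0$ such that the images of distinct messages differ in at least a quarter of their coordinates. This is the Gilbert--Varshamov argument. By Hoeffding's inequality, a Hamming ball of radius $2r$ contains at most a fraction $e^{-r}$ of $\{-1,1\}^{8r}$, so a greedy choice yields $2^r$ words. Put $\hat\cd=\cd/\sqrt{8r}$. Then $|\hat\cd(\beta)|\le1$, and $|\hat\cd(\beta)-\hat\cd(\beta')|\ge1$ for $\beta\ne\beta'$.

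\emph{Step 2: the data.} For each scale $n\ge1$ put
\[
b=2^n,\quad B=8b,\quad k=\lceil b^d\rceil,\quad\kappa=\begin{cases}1,&d>2,\\n^{-1/2},&d=2,\end{cases}\quad\rho=\frac{c_0\kappa}B,\quad\eps=\frac{c_0\kappa}{B^2}.
\]
The constant $c_0\in(0,1]$ is fixed in Step 5. We show the index $n$ only when needed.

Let $H_n^1,H_n^2,H_n^3$ be spanned by $B$, $B$ and $8k$ of the vectors $e_j$. We allot these vectors without repetition, in order of increasing $n$, using odd $j$ for $H^1_n,H^2_n$ and even $j$ for $H^3_n$. Since $d\ge2$,
\begin{equation}\label{freq}
A_0\le KB\ \text{ on }H_n^1\oplus H_n^2,\qquad A_0\le KB^2\ \text{ on }H_n^3.
\end{equation}
Write $x_n^1,x_n^2,x_n^3$ for the coordinate vectors of $x\in H$ in these spaces, and $x_n=(x_n^1,x_n^2,x_n^3)$. Put
\[
\mathscr U=\{u\in H:\ |u|\le1\text{ and }|u_n|\le\kappa_n\text{ for all }n\}.
\]

Cut $I=[T/2,T]$ into $B$ equal intervals, and call their right halves the \emph{blocks} $I_s$, $1\le s\le B$. Cut each block into $B$ equal intervals, and call their right halves the \emph{windows} $I_{s,j}$, $1\le j\le B$. A block has length $T/(4B)$ and a window has length $T/(8B^2)$.

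Let $\tau_n=(\tau^1,\tau^2,\tau^3)$ be uniform on $\{1,\dots,b\}^2\times\{1,\dots,k\}$, and let $\sigma_n$ be a fair sign. We take all these variables, over all $n$, to be independent Borel functions of $W(T/4)$. For $(\beta^1,\beta^2,\beta^3)\in\mathcal M_b\times\mathcal M_b\times\mathcal M_k$ put
\[
d_1=|x_n^1-\rho\,\hat\cd(\beta^1)|,\qquad d_2=|x_n^2-\rho\,\hat\cd(\beta^2)|,\qquad d_3=|m_n^3-\eps\,\hat\cd(\beta^3)|.
\]
Define $l_n(t,\omega,x,m)$ to be
\begin{itemize}
\item $0$ for $t<T/2$;
\item $\min d_1$ for $t\in I$ outside the blocks;
\item $\min(d_1+d_2)$ for $t$ in a block but outside the windows;
\item $\min(d_1+d_2+d_3)$ for $t\in I_{s,j}$, the minimum being over the triples with
\begin{equation}\label{cons}
\beta^2(\tau^2)=\cd(\beta^1)_s,\qquad\beta^3(\tau^3)=\cd(\beta^2)_j.
\end{equation}
\end{itemize}
With $\psi(r)=\min\{1,(2-4r)^+\}$, put
\[
\phi_n(x)=\sum_{\beta\in\mathcal M_b}\beta(\tau^1)\,\psi\big(|x_n^1-\rho\,\hat\cd(\beta)|/\rho\big).
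\]
At most one term is nonzero at each point. So $|\phi_n|\le1$, the function $\phi_n$ is $4/\rho$-Lipschitz, and $\phi_n(x)=\beta(\tau^1)$ when $x_n^1$ is within $\rho/4$ of $\rho\,\hat\cd(\beta)$. The costs are
\[
l=\sup_nl_n,\qquad\Phi=-c_1\sum_n\eps_n\sigma_n\phi_n(x),
\]
where $c_1\in(0,1]$ is fixed in Step 4. Both vanish at the origin. Both are $2$-Lipschitz, since each $l_n$ is and $\sum_n4\eps_n/\rho_n\le1$.

\emph{Step 3: one mean cannot certify two different bits.} We claim that there is $c_2>0$, independent of $n$, with the following property. Fix $\tau_n$ and a path $m$, and let $X^+,X^-$ solve $X'=-A_0X+u$ with $\mathscr U$-valued controls. Then
\begin{equation}\label{sound}
\phi_n(X^+(T))\ne\phi_n(X^-(T))\quad\Longrightarrow\quad\int_0^T\big[l_n(t,X^+,m)+l_n(t,X^-,m)\big]dt\ge c_2\eps.
\end{equation}
Suppose that the two values of $\phi_n$ differ and that the integral is less than $c_2\eps$, with $c_2$ small.

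Let $x(t)$ be either $(X^\pm)^1_n$ on $I$, or $(X^\pm)_n^2$ on a block. On that interval, $l_n$ dominates the distance from $x(t)$ to $\rho\,\hat\cd(\mathcal M_b)$. Since $(\rho/8)\,T/(4B)=T\eps/32$, at some time $x$ is within $\rho/8$ of a codeword. While $x$ is within $\rho/4$ of that codeword, \eqref{freq} gives $|x'|\le\kappa+2KB\rho\le K\kappa$. Passing from distance $\rho/8$ to distance $\rho/4$, forward or backward in time, would therefore cost at least
\[
\frac\rho8\cdot\frac{\rho}{8K\kappa}=\frac{c_0\eps}{64K}.
\]
So $x$ stays within $\rho/4$ of a single codeword on the whole interval. Call the corresponding messages $\beta^{1,\pm}$ on $I$ and $\beta^{2,\pm}_s$ on $I_s$. Any other message makes $d_1$, respectively $d_2$, at least $3\rho/4$.

If $\beta_s^{2,\pm}(\tau^2)\ne\cd(\beta^{1,\pm})_s$ for some $s$ and one of the signs, then the corresponding $l_n$ is at least $3\rho/4$ on all windows of $I_s$. This costs $3T\eps/32$, which is too much. So equality holds for every $s$ and both signs.

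Since $\phi_n(X^\pm(T))=\beta^{1,\pm}(\tau^1)$, we have $\beta^{1,+}\ne\beta^{1,-}$. Hence $\beta_s^{2,+}\ne\beta_s^{2,-}$ for at least $B/4$ values of $s$. It follows that $\cd(\beta_s^{2,+})_j\ne\cd(\beta_s^{2,-})_j$ for at least $B^2/16$ pairs $(s,j)$.

At a time in such a window, consider minimizing triples for $X^+$ and $X^-$. If one of them does not begin with $(\beta^{1,\pm},\beta_s^{2,\pm})$, the integrand in \eqref{sound} is at least $3\rho/4\ge\eps$. Otherwise their third messages differ, by \eqref{cons}. The two values of $d_3$ are distances from the same point $m_n^3(t)$, so they add up to at least $\eps$. These windows have total length at least $T/128$, and the integral is at least $T\eps/128$. This contradiction proves \eqref{sound}.

\emph{Step 4: the mean-field value.} Take $c_1=\min\{1,c_2/3\}$. Let $u\in\mathcal A$ and $m=\E X$. For sequences $\tau=(\tau_n)$ and $\sigma=(\sigma_n)$, let $F(\tau,\sigma)$ be the infimum of the pathwise cost over deterministic controls, with $m$ held fixed. It is bounded below. It is measurable, because a countable $L^2$-dense set of controls suffices. Clearly $J(u)\ge\E F(\tau,\sigma)$.

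Consider a trajectory $X^+$ for $(\tau,\sigma)$ and a trajectory $X^-$ for $(\tau,-\sigma)$. If $\phi_n(X^+(T))=\phi_n(X^-(T))$ for all $n$, their terminal costs cancel. Otherwise let $n$ be the first scale where these values differ. The two terminal costs add up to at least $-2c_1\sum_{n'\ge n}\eps_{n'}\ge-3c_1\eps_n$. By \eqref{sound}, the two running costs add up to at least $c_2\eps_n$. Thus $F(\tau,\sigma)+F(\tau,-\sigma)\ge0$. As $(\tau,-\sigma)$ has the same law as $(\tau,\sigma)$, we get $J(u)\ge0$. Since $J(0)=0$, we conclude that $\cV=0$.

\emph{Step 5: the planner's strategy.} Put $M_n=b^2k$. Let $\mathcal L$ be a set of scales with $M_n\le N$ for $n\in\mathcal L$ and $\sum_{n\in\mathcal L}\kappa_n^2\le1$. At time $T/4$ the planner knows all $\tau_n(W^i)$ and $\sigma_n(W^i)$. For $n\in\mathcal L$ and each of the $M_n$ possible values $\tau$, put
\[
\Sigma(\tau)=\sum_{i:\ \tau_n(W^i)=\tau}\sigma_n(W^i),\qquad \mathsf a(\tau)=\operatorname{sign}\Sigma(\tau),\qquad\operatorname{sign}0=1.
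\]
Encode the array $\mathsf a$ in its first index and then in its second:
\[
\mathsf a'(\cdot,\tau^2,\tau^3)=\cd\big(\mathsf a(\cdot,\tau^2,\tau^3)\big),\qquad \mathsf a''(s,\cdot,\tau^3)=\cd\big(\mathsf a'(s,\cdot,\tau^3)\big).
\]
A particle with $\tau_n(W^i)=\tau$ is assigned the messages
\[
\beta^1=\mathsf a(\cdot,\tau^2,\tau^3),\qquad\beta_s^2=\mathsf a'(s,\cdot,\tau^3),\qquad\beta^3_{s,j}=\mathsf a''(s,j,\cdot).
\]
They satisfy \eqref{cons}, and $\beta^3_{s,j}$ is the same for all particles.

Let the three components of the particle at scale $n$ vanish until $T/4$. Let them equal $\rho\,\hat\cd(\beta^1)$ on $I$, $\rho\,\hat\cd(\beta^2_s)$ on $I_s$, and $\eps\,\hat\cd(\beta^3_{s,j})$ on $I_{s,j}$, respectively. Interpolate linearly in the gaps, and let all other components be zero. By \eqref{freq} and the lengths of the gaps, the control $u=X'+A_0X$ satisfies
\[
|u_n|\le K(B\rho+B^2\eps)=2Kc_0\kappa_n,
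\]
where $K$ does not depend on $c_0$. Fix $c_0$ so that $2Kc_0\le1$. The controls are then admissible.

On $I_{s,j}$ we have $\bar X_n^3=\eps\,\hat\cd(\beta^3_{s,j})$, so $l_n=0$ for $n\in\mathcal L$. For $n\notin\mathcal L$ the zero messages give $l_n=0$. Finally, $\phi_n(X^i(T))=\mathsf a(\tau_n(W^i))$ for $n\in\mathcal L$, and $\phi_n(X^i(T))=0$ otherwise. Therefore
\[
\cV_N\le-c_1\sum_{n\in\mathcal L}\frac{\eps_n}N\sum_\tau\E|\Sigma(\tau)|.
\]
We have $\E\Sigma^2=N/M_n\ge1$ and $\E\Sigma^4\le4(N/M_n)^2$. H\"older's inequality gives $\E|\Sigma|\ge\frac12(N/M_n)^{1/2}$. Hence
\[
\cV_N\le-cN^{-1/2}\sum_{n\in\mathcal L}\kappa_n\,2^{n(d-2)/2}.
\]
Let $n_0$ be the largest scale with $M_{n_0}\le N$, so that $2^{n_0}\ge cN^{1/(d+2)}$. If $d>2$, take $\mathcal L=\{n_0\}$. This gives $\cV_N\le-cN^{-2/(d+2)}$. If $d=2$, take $\mathcal L=\{n:n_0/2<n\le n_0\}$. Then $\sum_{\mathcal L}\kappa_n^2\le1$ and $\sum_{\mathcal L}\kappa_n\ge\frac12n_0^{1/2}$, so $\cV_N\le-c(\log N/N)^{1/2}$.
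\end{proof}

\section{An Application: Stochastic Parabolic Equations of Mean-Field Type}

Let $\mathcal O\subset\R^d$ be open and nonempty, $V=H_0^1(\mathcal O)$ and $H=L^2(\mathcal O)$. Consider
\[
dy=\big\{\partial_i(a^{ij}\partial_jy)+b^i\partial_iy+cy+\eta\,\E y+u\big\}dt+\big\{\rho y+\sigma\,\E y+fu\big\}dW,\qquad y(0)=x_0\in H.
\]
The coefficients are bounded predictable functions of $(t,\omega,z)$, and $(a^{ij})$ is uniformly elliptic. For $\mathcal O=\R^d$ and $f=1$, this is the state equation of Tang and Meng (2016, Section 6.2). Let the control take values in a bounded subset of $H$, and let the costs satisfy Assumption \ref{ass}. Quadratic costs with bounded random weights of either sign are allowed. Put the terms with derivatives into $A$ and the others into $h$ and $g$.

Suppose that $\mathcal O$ is bounded. Then $\lambda_j\asymp j^{2/d}$, by comparison with an inner and an outer cube. Theorem \ref{thm:dich} gives $\cV_N\to\cV$. If $a^{ij}$ and $b^i$ are deterministic, Theorem \ref{thm:rate} bounds the error by a constant times
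\[
N^{-1/2}\quad(d=1),\qquad(\log N/N)^{1/2}\quad(d=2),\qquad N^{-2/5}\quad(d=3).
\]
By Theorem \ref{thm:sharp}, these orders are attained for $\partial_ty=\Delta y-y+u$ with suitable control sets and random costs.

If $\mathcal O=\R^d$, the embedding is not compact. By Theorem \ref{thm:dich}(ii), the limit then fails for the same equation with a random indefinite quadratic cost. This example says nothing against the convex cost used by Tang and Meng.

\section{Conclusion}

Under Assumption \ref{ass}, the MF-SPDE control problem is the limit of its particle system for all data exactly when the Gelfand triple is compact. When $A$ is deterministic and $\lambda_j\asymp j^{2/d}$, the worst-case error has the exact order $r_d(N)$, including the logarithm at $d=2$. For random $A$ we have proved convergence without a rate. Our lower bounds use random costs, so a better rate for fully deterministic data is not excluded. Unbounded controls are not covered.

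\end{document}
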